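# Lower bounds for empirical processes of locally dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence can make an empirical distribution function more accurate than it is for an independent sample, and we determine by how much. Consider $n$ random vectors that are uniform on $[0,1]^d$ and $(m-1)$-dependent, where $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The least possible mean Kolmogorov distance between the empirical and the true distribution function has exact order $(nm)^{-1/2}$ for $d=1$, and $(\log 2m)^{d/2}(nm)^{-1/2}$ for every $d\ge2$. For $d\ge3$ the exponent $d/2$ has been conjectured for deterministic point sets, which correspond to the excluded case $m=n$. The main tool is a Gaussian small ball inequality, valid under a packing condition.

*AMS 2020 subject classifications:* primary 62G30, 11K38; secondary 60G15, 62M10.

*Key words and phrases:* local dependence, empirical process, lower bound, discrepancy, small ball inequality.

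## 1 Introduction

Random vectors $X_1,\dots,X_n$ are locally dependent of order $m\in\{1,\dots,n\}$, or $(m-1)$-dependent, if
$$(X_l)_{l\le i}\ \text{ and }\ (X_l)_{l\ge i+m}\ \text{ are independent for every } i. \tag{1.1}$$
Suppose that they have a common c.d.f. $F$, and let $\Delta_n=\hat F_n-F$, with $\hat F_n$ the empirical c.d.f. Einmahl & Ruymgaart (1998) bound the local fluctuations of $\Delta_n$ from above, also for vectors, and obtain weak convergence on the line at the scale $\sqrt{m/n}$. Their central limit theorem allows the smaller scales $\sqrt{\ell/n}$ with $1\le\ell\le2m$, and it allows a degenerate limit. Janson (2021) gives a more general central limit theorem in terms of the true variance. None of these results says how small $\Delta_n$ can be. A single sum of locally dependent variables may even have bounded variance; see Janson (2015).

Here we find the limit to any improvement of these scales. Let $F$ be uniform on $[0,1]^d$, and let $K_d(n,m)$ be the infimum of $\mathbf E\|\Delta_n\|_\infty$ over all samples satisfying (1.1). We prove that, for $m\le n^{1-\varepsilon}$,
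$$K_1(n,m)\asymp\frac1{\sqrt{nm}},\qquad K_d(n,m)\asymp\frac{(\log 2m)^{d/2}}{\sqrt{nm}}\quad(d\ge2), \tag{1.2}$$
with constants depending only on $d$ and $\varepsilon$. For $d\le2$ the lower bounds hold for all $m\le n$.

For $m=n$ condition (1.1) is void. A random shift modulo 1 shows that $K_d(n,n)$ is, up to constants, the least star discrepancy of $n$ deterministic points. For $n$ times this quantity, Roth (1954) proved a lower bound of order $(\log n)^{(d-1)/2}$, and Schmidt (1972) obtained the sharp order $\log n$ in the plane. For $d\ge3$ the best exponent known to us is $(d-1)/2+\eta_d$ with a small $\eta_d>0$. It is due to Bilyk, Lacey & Vagharshakyan (2008), where the conjectured exponent $d/2$ is also discussed. We add nothing to this deterministic problem.

Nor do deterministic bounds yield (1.2). Applied to the whole sample they lose a factor of about $\sqrt{n/m}$. Applied to blocks they do not control the sum, since blocks may cancel. The earlier lower bounds for dependent random points that we know concern particular designs, such as Latin hypercubes (Doerr, Doerr & Gnewuch (2017)) and jittered samples (Doerr (2021)).

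In Section 2 we show that local dependence cannot damp the fluctuations on boxes of volume about $1/m$. Together with the methods of Roth (1954) and Halász (1981), this gives the lower bounds for $d\le2$ and for the quadratic distance. Section 3 contains a Gaussian small ball inequality with the conjectured exponent, under a packing condition. In Section 4 we derive that condition from the common marginal law and settle $d\ge3$. Samples attaining the bounds, and some applications, are given in Section 5.

From now on the $X_i$ are uniform on $[0,1]^d$ and satisfy (1.1). Stationarity is not assumed. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

## 2 A local lower bound and two consequences

Put $N=\lfloor n/m\rfloor$ and cut $\{1,\dots,n\}$ into $N$ consecutive blocks with lengths in $[m,2m]$. Fix $\mu\in(0,m]$. From block $j$ keep the vectors whose first coordinate is below $\mu/m$, multiply that coordinate by $m/\mu$, and let $\Pi_j$ be the resulting counting measure. Then $\Pi_1,\dots,\Pi_N$ are 1-dependent, and
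$$\mathbf E\Pi_j \text{ has a density on } [0,1]^d \text{ with values in } [\mu,2\mu]. \tag{2.1}$$
Write $S(f)=N^{-1/2}\sum_j(\Pi_j(f)-\mathbf E\Pi_j(f))$, $S(x)=S(1_{[0,x]})$ and $D=\mathbf E\sup_x|S(x)|$. Since $N\ge n/(2m)$,
$$\mathbf E\|\Delta_n\|_\infty\ge D/\sqrt{2nm}. \tag{2.2}$$

A dyadic box $R=I_1\times\dots\times I_d$ has *shape* $r=(r_1,\dots,r_d)$ if $|I_i|=2^{-r_i}$, and we put $|r|=\sum r_i$. Let $h_I$ be $-1$ on the left half of $I$, $+1$ on the right half, and $0$ elsewhere. Let $\tau_I$ be the tent function of height 1 on $I$. For the tensor products $h_R$ and $\tau_R$, Fubini's theorem gives
$$\int S(x)h_R(x)\,dx=2^{-d}|R|\,S(\tau_R). \tag{2.3}$$

Call a sequence $(Y_j)$ *local* if each $Y_j$ is a bounded function of $\Pi_j$. Such a sequence satisfies $\mathbf{Var}\sum Y_j\le3\sum\mathbf{Var}\,Y_j$. For nonnegative local sequences, dropping the terms $\mathbf EY_iY_j'$ with $|i-j|=1$ gives
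$$\mathbf{Cov}\Big(\sum Y_j,\sum Y_j'\Big)\ge\sum_j\mathbf EY_jY_j'-\sum_{|i-j|\le1}\mathbf EY_i\,\mathbf EY_j'. \tag{2.4}$$

We also need an approximate integration by parts in the manner of Stein (1972).

**Lemma 2.1.** *Let $Z_j\in\mathbb R$ and $\xi_j\in\mathbb R^M$ be centered local sequences with $\mathbf E|Z_j|\le z$ and $|\xi_j|\le b$. Put $Z=N^{-1/2}\sum Z_j$ and $T=N^{-1/2}\sum\xi_j$. If the Hessian of $f$ has operator norm at most 1 everywhere, then*
$$\big|\mathbf E[Zf(T)]-\mathbf E[ZT]\cdot\mathbf E\nabla f(T)\big|\le Czb^2/\sqrt N. \tag{2.5}$$

**Proof.** Obtain $T_j'$ and $T_j''$ from $T$ by deleting the terms with $|i-j|\le1$ and $|i-j|\le2$, respectively. Then
$$f(T)=f(T_j')+(T-T_j')\cdot\nabla f(T_j'')+O(b^2/N).$$
Here $T_j'$ is independent of $Z_j$, and $T_j''$ is independent of $Z_j(T-T_j')$. The vector $\mathbf EZ_j(T-T_j')=\mathbf EZ_jT$ has norm at most $3zb/\sqrt N$, and $|\mathbf E\nabla f(T_j'')-\mathbf E\nabla f(T)|\le5b/\sqrt N$. Multiply by $Z_j/\sqrt N$, take expectations and sum. ∎

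Let $T_R=N^{-1/2}\sum_j\big(1\{\Pi_j(R)>0\}-\mathbf P\{\Pi_j(R)>0\}\big)$.

**Theorem 2.1.** *There is $N_0=N_0(d)$ such that, if $N\ge N_0$ and $\kappa:=\mu|R|\le1/12$, then*
$$\mathbf E|S(\tau_R)|\ge\mathbf E[S(\tau_R)\sin T_R]\ge2^{-d-2}\kappa. \tag{2.6}$$

**Proof.** Apply (2.4) to $Y_j=\Pi_j(\tau_R)$ and $Y_j'=1\{\Pi_j(R)>0\}$. We have $Y_jY_j'=Y_j$, $\mathbf EY_j\ge2^{-d}\kappa$ and $\mathbf EY_j'\le2\kappa$. Hence
$$\mathbf E[S(\tau_R)T_R]\ge2^{-d}\kappa(1-6\kappa)\ge2^{-d-1}\kappa.$$
Also $\mathbf ET_R^2\le6\kappa\le1/2$, so $\mathbf E\cos T_R\ge3/4$. Now use (2.5) with $z=4\kappa$ and $b=1$. ∎

**Theorem 2.2.** *For all $1\le m\le n$ and $d\ge1$,*
$$\mathbf E\|\Delta_n\|_\infty\ge\mathbf E\|\Delta_n\|_{L^2}\ge c\,(\log2m)^{(d-1)/2}/\sqrt{nm}. \tag{2.7}$$
*For $d=2$ we have moreover $\mathbf E\|\Delta_n\|_\infty\ge c\log(2m)/\sqrt{nm}$.*

**Proof.** If $N<N_0$, then $\sqrt{nm}$ is of order $n$, and the deterministic theorems of Roth and Schmidt apply. (For $d=1$ the bound $\|\Delta_n\|_{L^2}\ge c/n$ is elementary.) So let $N\ge N_0$. Take $\mu=m$ and choose $L$ with $\kappa=m2^{-L}\in(1/24,1/12]$.

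There are at least $cL^{d-1}$ shapes with $|r|=L$. The inequalities of Bessel and Jensen, with (2.3) and (2.6), give
$$\mathbf E\|S\|_{L^2}\ge2^{-d}\Big(\sum_{|R|=2^{-L}}|R|\,(\mathbf E|S(\tau_R)|)^2\Big)^{1/2}\ge cL^{(d-1)/2}.$$
This proves (2.7).

For $d=2$ we use Halász's Riesz product with random coefficients. For $0\le k\le L$ let $f_k=\sum h_R\sin T_R$, summed over the boxes of shape $(k,L-k)$. For $0<\gamma\le1/2$ put
$$\Psi=\prod_k(1+\gamma f_k)=1+\gamma\sum_kf_k+\gamma^2\sum_{k<l}f_kf_l\prod_{k<i<l}(1+\gamma f_i).$$
The term indexed by $(k,l)$ equals $\sum_Q\varphi_Qh_Q$, summed over the boxes $Q$ of shape $(l,L-k)$. With $s=l-k$, each $\varphi_Q$ is a product of two factors $\pm\sin T_R$ and $s-1$ factors $1\pm\gamma\sin T_R$. In particular $\int\Psi=1$, and since $\Psi\ge0$ we have $\int|\Psi-1|\le2$.

Deleting the blocks $j-1,j,j+1$ from every $T_R$ makes $\varphi_Q$ independent of $\Pi_j$, and changes it by at most $3(s+1)(3/2)^s/\sqrt N$. Since $\mathbf E|\Pi_j(\tau_Q)-\mathbf E\Pi_j(\tau_Q)|\le\kappa2^{-s}$, we obtain
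$$|\mathbf E[S(\tau_Q)\varphi_Q]|\le3\kappa(s+1)(3/4)^s.$$
These bounds sum over $s\ge1$ to $45\kappa$. Therefore
$$2D\ge\mathbf E\int S(x)(\Psi(x)-1)\,dx\ge\tfrac14(L+1)\kappa\,(\gamma/16-45\gamma^2).$$
Take $\gamma=1/1440$ and use (2.2). ∎

**Remark 2.1.** For $\mu=m$ and $\kappa$ of order 1, the bound (2.6) has the same order as for an independent sample.

## 3 A Gaussian small ball inequality

In this section $d\ge3$. To each dyadic box $R$ of volume $2^{-L}$ we attach a vector $u_R\in\mathbb R^M$ with $|u_R|\le1$. We require that, for all dyadic boxes $B$ and all unit vectors $v$,
$$\sum_{R\subset B}|R|\,\langle u_R,v\rangle^2\le\Lambda|B|,\qquad\Lambda:=(\log L)^{2d+1}. \tag{3.1}$$
Let $g$ be a standard normal vector in $\mathbb R^M$.

**Theorem 3.1.** *Assume (3.1) and $L\ge L_0(d)$. Then every measurable $a:[0,1]^d\to\mathbb R^M$ with finitely many values satisfies*
$$\sum_R\int\langle a(x),u_R\rangle h_R(x)\,dx\le CL^{(d-2)/2}\,\mathbf E\max_x|\langle a(x),g\rangle|. \tag{3.2}$$

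We use three known results.

(a) For $p\ge2$ and real coefficients, $\|\sum\alpha_Rh_R\|_p\le p^d\|(\sum\alpha_R^21_R)^{1/2}\|_p$. This is the Hilbert space valued square function inequality of Burkholder (1988), applied in each coordinate.

(b) For $p\ge2$, martingale differences $Y_i$ with values in the symmetric matrices of any size satisfy
$$\Big(\mathbf E\operatorname{tr}\Big|\sum Y_i\Big|^p\Big)^{1/p}\le Cp\,\Big(\mathbf E\operatorname{tr}\Big(\sum Y_i^2\Big)^{p/2}\Big)^{1/p}.$$
See Pisier & Xu (1997), and Junge & Xu (2005) for the order of the constant.

(c) Suppose that a random vector $w$ satisfies $\mathbf P\{|\langle w,v\rangle|>t\}\le3e^{-t^2/24}$ for all unit vectors $v$ and all $t>0$. Then $\mathbf E\max_{a\in A}|\langle a,w\rangle|\le C\,\mathbf E\max_{a\in A}|\langle a,g\rangle|$ for every finite set $A$. This is the comparison theorem of Talagrand (1987).

We regard $x$ as a uniform random point of the cube. For $|r|=L$ let $u_r=u_R$, where $R$ is the box of shape $r$ containing $x$. Put $U=\sum_ru_ru_r^{\top}$. For a random matrix $A$ we write $\|A\|$ for the operator norm and $\|A\|_p=(\mathbf E\|A\|^p)^{1/p}$.

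The next lemma turns the averaged condition (3.1) into a bound at a typical point. It is in the spirit of Journé (1986), and its proof uses the Rademacher–Menshov bisection.

**Lemma 3.1.** *For $p\ge d\log(4L+4)$ we have $\|U\|_p\le(Cp^4)^d\Lambda$.*

**Proof.** We first treat one parameter. Let $A_j$, $0\le j<2^k$, be positive semidefinite and adapted to a filtration $(\mathcal G_j)$. Assume $2^{k+1}\le e^p$ and $\sum_j\sup\operatorname{tr}A_j\le e^p$. For each dyadic interval $J$ of indices put $A_J=\mathbf E[\sum_{j\in J}A_j\mid\mathcal G_{\min J}]$. We claim that, for $\alpha\ge1$,
$$\max_J\|A_J\|_p\le\alpha\quad\text{implies}\quad\Big\|\sum A_j\Big\|_p\le Cp^4\alpha. \tag{3.3}$$

Put $V_l=\sum_{|J|=2^l}A_J$, so that $V_0=\sum A_j$ and $\|V_k\|_p\le\alpha$. Let $\vartheta=1+\max_l\|V_l\|_p$ and $\alpha^*=\max_J\|A_J\|$. There are at most $e^p$ intervals $J$, so $\|\alpha^*\|_p\le e\alpha$.

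If $J'$ and $J''$ are the left and right halves of $J$, then
$$Y_J:=A_{J'}+A_{J''}-A_J=A_{J''}-\mathbf E[A_{J''}\mid\mathcal G_{\min J}].$$
Thus the $Y_J$ with $|J|=2^l$ are martingale differences, with sum $V_{l-1}-V_l$. In the semidefinite order,
$$\sum Y_J^2\le3\sum(A_{J'}^2+A_{J''}^2+A_J^2)\le3\alpha^*(V_{l-1}+V_l).$$
For $V=V_{l-1}+V_l$ we have $\operatorname{tr}V^{p/2}\le2e^p(1+\|V\|)^{p/2}$. Hence (b) and the Cauchy–Schwarz inequality give $\|V_{l-1}-V_l\|_p\le Cp\sqrt{\alpha\vartheta}$. It follows that $\vartheta\le1+\alpha+Ckp\sqrt{\alpha\vartheta}$. Since $k\le2p$, this proves (3.3).

Now take $L<2^k\le2L$. Let $E_{l,j}$ denote averaging over all but the first $j$ binary digits of $x_l$. For $0\le i\le d$ and dyadic index intervals $J_{i+1},\dots,J_d$, consider
$$\prod_{l>i}E_{l,\min J_l}\sum_{r:\ r_l\in J_l\ (l>i)}u_ru_r^\top. \tag{3.4}$$
For $i=0$ its norm is at most $\Lambda$, by (3.1).

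To pass from $i-1$ to $i$, let $A_j$ be the part of (3.4) with $r_i=j$. Let $\mathcal G_j$ be generated by the first $j$ digits of $x_i$ and all other coordinates. Then each $A_J$ has the form (3.4) with $i-1$ in place of $i$, so (3.3) applies. For $i=d$ the matrix (3.4) is $U$. ∎

Let $\epsilon_j(t)=\pm1$ according as the $(j+1)$-th binary digit of $t$ is 1 or 0. Put $e_r=\prod_{i\ge2}\epsilon_{r_i}(x_i)$ and $K=(L+1)^{d-2}$, and define
$$W_j=K^{-1/2}\sum_{r_1=j}e_ru_r,\qquad w=K^{-1/2}\sum_Rh_R(x)u_R=\sum_{j=0}^L\epsilon_j(x_1)W_j.$$
Finally let
$$O_{jk}=K^{-1}\sum_{r_1=j,\ s_1=k,\ r\ne s}e_re_s\langle u_r,u_s\rangle.$$
Then $\langle W_j,W_k\rangle=O_{jk}$ for $j\ne k$, and $|W_j|^2\le1+O_{jj}$. We show that the $W_j$ are nearly orthogonal. Counting coincidences among shapes, as below, goes back to Beck (1989).

**Lemma 3.2.** *For large $L$ we have $\sum_{j,k}\mathbf EO_{jk}^2\le(\log L)^C$.*

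**Proof.** Split $O_{jk}$ according to the pattern $\sigma=(\operatorname{sign}(r_i-s_i))_{i\ge2}$. The zero pattern does not occur, since $|r|=|s|$ and $r\ne s$. It suffices to treat each pattern separately.

Fix $j,k,\sigma$. Two terms are orthogonal unless they have the same values of $\max(r_i,s_i)$ for all $i$ with $\sigma_i\ne0$. Indeed, if these maxima differ for some $i$, the finest digit of $x_i$ involved enters their product only through a single factor $\epsilon$.

Suppose first that $\sigma$ is not constant. Given the maxima, the pair $(r,s)$ is determined by the $d-1$ numbers $t_i=\min(r_i,s_i)$, $i\ge2$. The equations $|r|=|s|=L$ prescribe $\sum_{\sigma_i\le0}t_i$ and $\sum_{\sigma_i\ge0}t_i$. These two index sets are nonempty and distinct, so there are at most $(L+1)^{d-3}$ solutions. The contribution of $\sigma$, summed over $j$ and $k$, is therefore at most
$$K^{-2}(L+1)^{d-3}\,\mathbf E\sum_{r,s}\langle u_r,u_s\rangle^2\le K^{-2}(L+1)^{d-3}(L+1)^{d-1}\mathbf E\|U\|=\mathbf E\|U\|.$$

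For constant $\sigma$ we may assume by symmetry that $s_i<r_i$ for all $i\ge2$. By orthogonality the contribution is
$$K^{-2}\sum_k\sum_r\mathbf E\Big\langle u_r,\sum_{s_1=k,\ s_i<r_i\ (i\ge2)}e_su_s\Big\rangle^2. \tag{3.5}$$
Consider the products $Q$ of $d-1$ dyadic index intervals of length at most $2L$, and put $\lambda=(2+\log_2L)^{d-1}$. The range of $(s_2,\dots,s_d)$ in (3.5) is a disjoint union of at most $\lambda$ such products, and each point lies in at most $\lambda$ of them.

Let $Z_{Q,k}$ be the sum of $e_su_s$ over $s_1=k$, $(s_2,\dots,s_d)\in Q$. The Gram matrix of the $u_s$ has norm $\|U\|$, so $|Z_{Q,k}|^2$ is at most $\|U\|$ times the number of its terms. Thus (3.5) is at most
$$K^{-2}\lambda\sum_{Q,k}\mathbf E\langle UZ_{Q,k},Z_{Q,k}\rangle\le\lambda^2(L+1)^{3-d}\,\mathbf E\|U\|^2.$$
Since $d\ge3$, Lemma 3.1 completes the proof. ∎

**Proof of Theorem 3.1.** We approximate $w$ by a vector to which (c) applies.

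Let $\hat W_j\in\mathbb R^M\oplus\mathbb R^{L+1}$ be $W_j$ extended by the $j$-th unit vector. Let $P_j$ be its projection on the span of the $\hat W_k$, $k<j$. The Gram matrix of these vectors dominates the identity, so
$$|P_j|^2\le\sum_{k<j}O_{jk}^2.$$
If $O_{jj}\le1$, let $W_j'$ be the $\mathbb R^M$-component of $\hat W_j-P_j$. Otherwise let $W_j'=0$. In both cases $|W_j-W_j'|^2\le2\sum_{k\le j}O_{jk}^2$.

The vectors $\hat W_j-P_j$ are orthogonal, with squared norm at most 3 when $O_{jj}\le1$. Hence $\sum_j\langle W_j',v\rangle^2\le3$ for every unit vector $v$. Moreover $W_j$ and $W_j'$ depend only on $x_2,\dots,x_d$ and the first $j$ digits of $x_1$. So $w'=\sum\epsilon_j(x_1)W_j'$ is a martingale sum. The usual exponential supermartingale and Lemma 3.2 give
$$\mathbf P\{|\langle w',v\rangle|>t\}\le2e^{-t^2/6},\qquad\mathbf E|w-w'|^2\le\Gamma:=(\log L)^C, \tag{3.6}$$
where we take $C\ge1$.

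Put $\tilde w=w$ if $|w-w'|\le\Gamma$, and $\tilde w=w'$ otherwise. Then
$$\mathbf E|w-\tilde w|\le1,\qquad|\tilde w-w'|\le\Gamma.$$
For $t\ge2\Gamma$, (3.6) gives $\mathbf P\{|\langle\tilde w,v\rangle|>t\}\le2e^{-t^2/24}$.

For smaller $t$ take $p=4\Gamma^2$. By (a) and Lemma 3.1, for large $L$,
$$\|\langle w,v\rangle\|_p\le K^{-1/2}p^d\|U\|_p^{1/2}\le L^{-1/2}(\log L)^{C}\le1/e.$$
For $1\le t<2\Gamma$ we conclude that
$$\mathbf P\{|\langle\tilde w,v\rangle|>t\}\le2e^{-t^2/6}+e^{-p}\le3e^{-t^2/6}.$$
The case $t<1$ is trivial, so $\tilde w$ satisfies the hypothesis of (c). Consequently
$$\int\langle a,w\rangle\,dx\le\int\max_y|\langle a(y),\tilde w(x)\rangle|\,dx+\max_y|a(y)|\le C\,\mathbf E\max_y|\langle a(y),g\rangle|.$$
Multiplication by $K^{1/2}$ gives (3.2). ∎

**Remark 3.1.** Without condition (3.1), the case $M=1$, $a=\sum\alpha_Rh_R$, $u_R=\operatorname{sign}\alpha_R$ of (3.2) would be the small ball conjecture; see Bilyk, Lacey & Vagharshakyan (2008). That case violates (3.1) when all the $\alpha_R$ are nonzero.

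## 4 The Kolmogorov distance in dimension three and higher

We return to the setting of Section 2, with $d\ge3$.

**Theorem 4.1.** *For all $1\le m\le n$,*
$$\mathbf E\|\Delta_n\|_\infty\ge\frac{c}{\sqrt{nm}}\Big\{\log\Big(2\min\big(m,\tfrac nm\big)\Big)\Big\}^{d/2}. \tag{4.1}$$

**Proof.** Put
$$L=\Big\lfloor\frac{\log_2\min(m,N)}{2d+30}\Big\rfloor,\qquad\kappa=8^{-d-4},\qquad\mu=\kappa2^L,\qquad q=\lceil2d\log_2L\rceil.$$
By (2.7) we may assume that $L$ is large. By (2.2) it suffices to prove $D\ge cL^{d/2}$, so we may also assume $D\le L^{d/2}$.

*Step 1: removing crowded points.* Call a dyadic box $B$ *large* if $|B|\ge2^{q-L-2d}$. Obtain $\Pi_j'$ from $\Pi_j$ by deleting every point that lies in some large $B$ with $\Pi_j(B)>12\mu|B|$. Then
$$\Pi_j'(B)\le12\mu|B|\quad\text{for every large }B. \tag{4.2}$$

We show that few points are deleted. Fix a large $B$. Let $Y_j'=1\{\Pi_j(B)>12\mu|B|\}$ and $T'=N^{-1/2}\sum(Y_j'-\mathbf EY_j')$. By (2.4),
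$$\mathbf E[S(1_B)T']\ge\frac1N\sum_j\mathbf E[(\Pi_j(B)-6\mu|B|)Y_j']\ge\frac1{2N}\sum_j\mathbf E[\Pi_j(B)Y_j'].$$
We have $\mathbf{Var}\,T'\le3/4$, so $\mathbf E\cos T'\ge5/8$. Lemma 2.1 with $f=\sin$ then gives
$$\tfrac58\,\mathbf E[S(1_B)T']\le\mathbf E|S(1_B)|+C\mu/\sqrt N\le2^dD+C\le CL^{d/2}.$$
There are at most $CL^{d-1}2^{L-q}$ large boxes, and $2^q\ge L^{2d}$. Hence
$$\frac1N\sum_j\mathbf E(\Pi_j-\Pi_j')([0,1]^d)\le C2^L/L. \tag{4.3}$$

*Step 2: test statistics.* For a dyadic interval $I$ with $|I|\le2^{-q}$, let $I^\circ$ be its second quarter. Let $\hat I\supset I^\circ$ be the dyadic interval of length $2^q|I^\circ|$, and put
$$\phi_I=1_{I^\circ}-2^{-q}1_{\hat I}.$$
We consider the boxes $R$ whose shapes satisfy $|r|=L$ and $\min r_i\ge q$. There are at least $cL^{d-1}$ such shapes. Define $R^\circ$ and $\phi_R$ by taking products.

When $\phi_R$ is expanded, every box that appears other than $R^\circ$ is large. So (4.2) gives
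$$\Pi_j'(\phi_R)=\Pi_j'(R^\circ)+\rho_{j,R},\qquad|\rho_{j,R}|\le12\kappa. \tag{4.4}$$

Put $\kappa_0=\mu|R^\circ|/2=\kappa4^{-d}/2$, and call $R$ *rich* if $N^{-1}\sum\mathbf E\Pi_j'(R^\circ)\ge\kappa_0$. By (2.1) and (4.3), at least half of the boxes of each of our shapes are rich. For rich $R$ set
$$Q_R=\frac1N\sum_j\mathbf E[\Pi_j'(R^\circ)^2],\qquad T_R=(NQ_R)^{-1/2}\sum_j\big(\Pi_j'(\phi_R)-\mathbf E\Pi_j'(\phi_R)\big).$$
This $T_R$ replaces the statistic of Section 2. Counts are integers, so $Q_R\ge\kappa_0$.

Since $\tau_R\ge2^{-d}$ on $R^\circ$, (2.4) and (4.4) yield
$$\mathbf E[S(\tau_R)T_R]\ge Q_R^{-1/2}\big(2^{-d}Q_R-12\kappa^2-144\kappa^2\big)\ge2^{-d-1}\sqrt{\kappa_0}, \tag{4.5}$$
by the choice of $\kappa$. Likewise,
$$\mathbf ET_R^2\le3Q_R^{-1}(2Q_R+288\kappa^2)\le7.$$

Let $M$ be the number of rich boxes and $T=(T_R)\in\mathbb R^M$. Let $\Sigma$ be the covariance matrix of $T$ plus the identity. For rich $R$ let $u_R$ be the corresponding column of $\Sigma^{1/2}/\sqrt8$. For all other boxes put $u_R=0$. Then $|u_R|\le1$.

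*Step 3: the packing condition.* If $B$ is not large, its sub-boxes of volume $2^{-L}$ have at most $(q+1)^d$ shapes, and (3.1) is immediate. For large $B$ we use a weighted Bessel inequality.

For a dyadic interval $J$ let $\omega_J=\sum(|J|/|J'|)1_{J'}$, summed over the dyadic intervals $J'\supset J$ in $[0,1]$ with $|J'|\le2^q|J|$. We claim that, for finite sums,
$$\int_{\omega_J>0}\Big(\sum_{I\subset J}\alpha_I\phi_I\Big)^2\Big/\omega_J\le2q\sum\alpha_I^2|I|. \tag{4.6}$$

Group the intervals $I$ by length. A group contributes $G-\bar G$, where $G=\sum\alpha_I1_{I^\circ}$ and $\bar G$ is obtained by averaging $G$ over the dyadic intervals of length $|\hat I|$. This contribution has $L^2$-norm at most $\|G\|_2$, and its Haar expansion involves only $q$ consecutive levels.

The groups with $\hat I\subset J$ are supported where $\omega_J\ge1$. Their sum therefore has squared weighted norm at most $q\sum\|G\|_2^2$.

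There are fewer than $q$ other groups. In each of them all $\hat I$ equal one interval $J'\supset J$, on which $\omega_J\ge|J|/|J'|$. So
$$\int\bar G^2/\omega_J\le\Big(\int G\Big)^2\Big/|J|\le\|G\|_2^2.$$
The sum of these groups thus has squared weighted norm at most $4q\sum\|G\|_2^2$. Since $|I^\circ|=|I|/4$, (4.6) follows.

Now let $B$ be large, and let $\omega_B$ be the tensor product of the weights of its sides. Norms of Hilbert space operators multiply under tensor products, so (4.6) holds for boxes with the constant $(2q)^d$. By (4.2),
$$\Pi_j'(\omega_B)\le12(q+1)^d\mu|B|.$$
Put $f=\sum\alpha_RQ_R^{-1/2}\phi_R$, summed over the rich $R\subset B$. It vanishes where $\omega_B=0$. The Cauchy–Schwarz inequality and (2.1) give
$$\mathbf E[\Pi_j'(f)^2]\le12(q+1)^d\mu|B|\cdot2\mu\int f^2/\omega_B\le Cq^{2d}2^L|B|\sum\alpha_R^2.$$
Up to a factor 3, the same bound holds for $\mathbf{Var}\sum\alpha_RT_R$. So the Gram matrix of the $u_R$, $R\subset B$, has norm at most $Cq^{2d}2^L|B|$. This proves (3.1) for large $L$.

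*Step 4: a Gaussian minorant.* Partition $[0,1]^d$ into cubes of side $2^{-L-1}$. Let $(S_y)_{y\in\mathcal Y}$ consist of the averages of $S(x)$ over these cubes, together with their negatives. Put $c_y=\mathbf E[S_yT]$ and $a_y=\Sigma^{-1/2}c_y$. We claim that
$$D\ge\mathbf E\max_y\langle a_y,g\rangle-C. \tag{4.7}$$

Partition $\mathbb R^M$ into Borel sets $H_y$ such that $y$ maximizes $c_y^\top\Sigma^{-1}t$ for $t\in H_y$. Let $f_y(t)=\mathbf P\{t+g\in H_y\}$. These functions are nonnegative and sum to 1. Their derivatives of order at most 4, in unit directions, are bounded by an absolute constant.

For large $L$ we have $M\le4^L$. By (4.2), Lemma 2.1 applies to $S_y$ and $T$ with $z=2^L$ and $b=8^L$. Hence
$$D\ge\sum_y\mathbf E[S_yf_y(T)]\ge\sum_yc_y\cdot\mathbf E\nabla f_y(T)-C|\mathcal Y|zb^2/\sqrt N. \tag{4.8}$$

Let $T^*$ be an independent centered normal vector with the covariance of $T$. Let $\psi$ be smooth and bounded, with third derivatives in unit directions bounded by 1. Differentiate $\mathbf E\psi(\sqrt t\,T+\sqrt{1-t}\,T^*)$ in $t$. Apply Lemma 2.1 to each coordinate of $T$, and Gaussian integration by parts to $T^*$. The main terms cancel, leaving
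$$|\mathbf E\psi(T)-\mathbf E\psi(T^*)|\le CMb^3/\sqrt N.$$
Since $|c_y|\le3zb$, we may replace $T$ by $T^*$ in (4.8). The total error is at most
$$C|\mathcal Y|zMb^4/\sqrt N\le C2^{(d+15)L}/\sqrt N\le C.$$

Finally, $V=T^*+g$ is normal with covariance $\Sigma$, and $\mathbf E\nabla f_y(T^*)=\mathbf E[\Sigma^{-1}V\,1_{H_y}(V)]$. Thus
$$\sum_yc_y\cdot\mathbf E\nabla f_y(T^*)=\mathbf E\max_yc_y^\top\Sigma^{-1}V,$$
which proves (4.7).

*Step 5: conclusion.* Let $a(x)=a_y$, where $S_y$ is the average over the cube containing $x$. Each $h_R$ is constant on these cubes, and $\langle a_y,u_R\rangle=\mathbf E[S_yT_R]/\sqrt8$ for rich $R$. By (2.3) and (4.5),
$$\sum_R\int\langle a(x),u_R\rangle h_R(x)\,dx=\frac{2^{-d}}{\sqrt8}\sum_{R\text{ rich}}|R|\,\mathbf E[S(\tau_R)T_R]\ge cL^{d-1}.$$
Theorem 3.1 and (4.7) now give
$$D\ge cL^{d-1-(d-2)/2}-C=cL^{d/2}-C.$$
Since $L$ is large, the theorem follows. ∎

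**Remark 4.1.** If $m\le n^{1-\varepsilon}$, then $\min(m,n/m)\ge m^\varepsilon$, so (4.1) is the lower bound in (1.2). For $d\ge3$ and $m=n^{1-o(1)}$ our results do not determine the order of $K_d(n,m)$.

## 5 An example and some applications

**A. Samples attaining the bounds.** We use independent blocks of scrambled nets. The variance computation below follows Owen (1997).

**Theorem 5.1.** *For all $1\le m\le n$ there is a sample with uniform marginals satisfying (1.1) for which*
$$\mathbf E\|\Delta_n\|_{L^2}\le C\frac{(\log2m)^{(d-1)/2}}{\sqrt{nm}},\qquad\mathbf E\|\Delta_n\|_\infty\le C\frac{(\log2m)^{d/2}}{\sqrt{nm}}+C\frac{(\log2m)^d}{n}. \tag{5.1}$$
*For $d=1$ there is such a sample with $\mathbf E\|\Delta_n\|_\infty\le C/\sqrt{nm}$.*

**Proof.** The sample consists of $N$ blocks of size $m$ and at most one shorter block, all independent. Each block is a point set with uniform intensity, listed in random order. So the marginals are uniform and (1.1) holds.

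For $d=1$, a block of size $s$ is $\{(i+V)/s:0\le i<s\}$, with $V$ uniform. Its centered count in $[0,t]$ is $1\{V\le u\}-u$, where $u$ is the fractional part of $st$. The full blocks together give $\sqrt N$ times an ordinary uniform empirical process, and the last block adds at most 1. This proves the assertion for $d=1$.

For $d\ge2$, let $p$ be the least prime with $p\ge d$. For every $k$ there is a *net* of $p^k$ points, with exactly one point in each $p$-adic box of volume $p^{-k}$. For any such net the centered counts in the boxes $[0,x]$ are bounded by $C(k+1)^{d-1}$; see Niederreiter (1992, Chapter 4).

Scramble the net: in each coordinate, permute the $p$ children of every $p$-adic interval independently and uniformly. The result $\Pi$ is almost surely a net, and each of its points is uniform.

Expand $1_{[0,x]}=\sum_lf_l$ into tensor products of $p$-adic martingale differences, with $l\in\{0,1,\dots\}^d$. If $0<|l|\le k$, then $\Pi(f_l)=0$. If $|l|>k$, then $|f_l|\le1$ and $f_l$ is supported by a $p$-adic box of volume at most $p^{d-|l|}$. That box holds at most $p^d$ points, so
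$$\mathbf E[\Pi(f_l)^2]\le p^{2d+k-|l|}.$$
The variables $\Pi(f_l)$ are orthogonal. Indeed, if $l_i>l_i'$, a further random permutation of the $l_i$-th digit in coordinate $i$ preserves the law of $\Pi$, fixes $\Pi(f_{l'})$, and averages $\Pi(f_l)$ to zero. Hence
$$\mathbf{Var}\,\Pi([0,x])\le C(k+1)^{d-1}.$$

For a block of size $s$, choose $k$ with $p^{k-1}<s\le p^k$. Keep the $s$ points with first coordinate below $sp^{-k}$, and rescale that coordinate. The centered counts $Z(x)$ of any block then satisfy
$$|Z(x)|\le H:=C(\log2m)^{d-1},\qquad\mathbf EZ(x)^2\le H,$$
where we take $H\ge1$. The first bound in (5.1) follows.

For the second we use Corollary 5.1 of Chernozhukov, Chetverikov & Kato (2014). Consider a countable class of centered functions, bounded by $H$ and with variances at most $\sigma^2\le H^2$. Suppose that its $L^2(Q)$-covering numbers at radius $\delta H$ are at most $(A/\delta)^v$ for all finitely supported $Q$ and $0<\delta\le1$, where $A\ge e$ and $v\ge1$. Then the mean supremum of the absolute sums over $N$ independent observations is at most
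$$C\big\{\sigma\sqrt{Nv\log(AH/\sigma)}+vH\log(AH/\sigma)\big\}.$$

We apply this to $Z(x)$ with $x$ rational. For a law $Q$ on sets of $m$ points, let $\nu$ be Lebesgue measure plus $1/m$ times the mean counting measure. Then
$$\|Z(x)-Z(y)\|_{L^2(Q)}^2\le2m^2\,\nu([0,x]\,\triangle\,[0,y]).$$
Quantile grids for the marginals of $\nu$ show that we may take $A=Cm$ and $v=2d$. With $\sigma^2=H$, and a contribution of at most $H$ from the last block, we obtain (5.1). ∎

For $m\le n^{1-\varepsilon}$ the last term in (5.1) is absorbed by the preceding one. Theorems 2.2, 4.1 and 5.1 therefore prove (1.2). They also show that the bound for the quadratic distance in (2.7) is sharp for all $m\le n$. The samples constructed here are in general not stationary.

**B. The range of possible normings.** Splitting the sample into $m$ i.i.d. subsamples, as in Einmahl & Ruymgaart (1998, Section 3), gives $\mathbf E\|\Delta_n\|_\infty\le C\sqrt{m/n}$. This order is attained by repeating each independent observation $m$ times.

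Let $d\ge2$ and $m\le n^{1-\varepsilon}$, and define $\ell$ by $\mathbf E\|\Delta_n\|_\infty=\sqrt{\ell/n}$. With a lower constant depending also on $\varepsilon$, we have
$$c\,(\log2m)^d/m\le\ell\le Cm,$$
and both ends are attained up to constants. For $d=1$ the lower end is $c/m$. In particular, suppose that some sample satisfies an inequality $\mathbf P\{\|\Delta_n\|_\infty\ge\lambda\}\le C\exp(-n\lambda^2/\ell')$ for all $\lambda$. Integration shows that $\ell'$ is at least of the order of this lower end.

**C. Replicated cubature designs.** Randomized quasi-Monte Carlo rules are commonly run as $N$ independent replications of a design with $m$ uniformly distributed points. Let $d\ge2$ and $N\ge m^\varepsilon$. By (1.2), the pooled points have mean star discrepancy at least a constant times $(\log2m)^{d/2}/(m\sqrt N)$, whatever the design. Scrambled nets attain this order. Allowing each replication to depend on its neighbours, in a 1-dependent way, can improve only the constant.
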